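# The Price of Truthfulness in Budgeted Combinatorial Bandits with Strategic Arms

Claude

*Autonomous unpublished manuscript*

***Abstract*—In the auction-based combinatorial multi-armed bandit model, a player with budget $B$ hires exactly $K$ arms per round. Rewards are unknown and costs are private. Earlier analyses focus on the loss caused by learning. We determine the larger loss caused by eliciting true bids, which is linear in $B$. Our benchmark is an informed player who pays only true costs, but must hire $mK$ arms per round after an adversary deletes two arms. For every fixed $m>1$, the largest fraction of this benchmark that a truthful mechanism can guarantee is $\eta(m)\pm O(1/K)$, where $\eta(m)$ is the positive root of $\eta=1-e^{-m\eta}$. Our mechanism is deterministic, truthful over the whole horizon, and never exceeds the budget. It needs no assumption that individual arms are small. The matching impossibility holds even for randomized mechanisms that know the rewards.**

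***Index Terms*—Combinatorial multi-armed bandits, budget feasibility, truthfulness, competitive ratio.**

## I. Introduction

Combinatorial bandits describe a player who repeatedly selects several arms while learning their rewards. In crowdsensing, the arms are workers who must be paid and who may overstate their costs. Gao et al. [1] capture this in the auction-based combinatorial multi-armed bandit (ACMAB) model. The player hires exactly $K$ of $N$ arms per round, and all payments come from one budget. Their algorithm, AUCB, ranks arms by optimistic reward per unit bid and pays critical prices.

Hiring exactly $K$ arms has an economic consequence: no arm can supply more than a $1/K$ share of the pulls. The player may therefore have to hire expensive arms, and every cheap arm can then pretend to be expensive. The resulting overpayment recurs in every round, even after the rewards are known. This suggests the following question.

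*How much deeper than $K$ must the supply of good arms be for a truthful player to keep a given fraction of the reward available at true cost?*

We measure depth by the reward of an informed player who must hire $M=mK$ arms per round. To exclude monopolies, we also delete the two arms whose loss hurts that player most. The answer is governed by the positive root $\eta(m)$ of

$$\eta=1-e^{-m\eta},\qquad m>1. \tag{1}$$

For large $K$, a market twice as deep as the player needs allows about $80\%$ of the benchmark, and a market three times as deep allows about $94\%$. The fraction tends to zero as $m\downarrow1$.

Our mechanism pays a fixed fee plus a rate per unit of reward. It combines a ladder of auctions in which the number of winners and the rate rise together. The fees then telescope against the cost of the benchmark team. The main difficulty is that a bid also changes the rates and the number of rounds, and one arm may supply most of the reward. We handle this by proving that the margins earned on any $N-1$ arms cover all the fees.

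The paper makes the following contributions.

- We give a deterministic, truthful, individually rational and budget-feasible mechanism, called Ladder. Its competitive ratio is
$$\rho=\frac{J}{J+1}\cdot\frac{M-J-1}{M+1}, \tag{2}$$
where $J\le M-2$ is any positive integer such that $J,\dots,M-1$ have harmonic mean at least $K$.
- For fixed $m$, a suitable $J$ gives $\rho\geq\eta(m)-O(1/K)$. Learning costs only an additive $\widetilde O(N^{1/3}B^{2/3}+NK^2)$.
- No truthful mechanism has ratio above $\eta(m)+O(1/K)$. The reward-per-bid auction underlying AUCB guarantees no positive constant, even with known rewards.

Section II discusses earlier work, and Section III states the problem. Sections IV and V present and analyze the mechanism. Section VI evaluates the bounds, and Section VII concludes.

## II. Related Work

One line of work studies the regret of truthful bandit mechanisms [2]–[4], with recent results on optimistic auctions [5] and contextual procurement [6]. Biswas et al. [7] treat a budgeted model with one arm per round. We take the standard device of bid-independent exploration from [2], [3], [7].

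The ACMAB model comes from [1], where truthfulness is proved within each round. The logarithmic bound of [1, Theorem 1] is stated against a player who pays true costs. However, the last step of Eq. (38) there omits the term $BR^*(1/C^*-1/C^\star)$, which is linear in $B$ whenever critical payments exceed costs. We do not use that theorem. Linear losses of this kind are our subject.

A second line studies budget-feasible procurement. Singer [8] introduced it and proved an impossibility result for hiring a team once. Frugal mechanisms [9] minimize the payment for one team, without rewards or a variable horizon. Deleting a seller from the benchmark is used in [10], and trading extra competition for information goes back to Bulow and Klemperer [11].

The closest work is that of Anari, Goel and Nikzad [12], later refined beyond the worst case in [13]. They obtain the optimal ratio $1-1/e$ for additive procurement when each seller is small. Our harmonic weights are a discrete relative of their logarithmic allocation rule, and our hard distribution extends theirs by one parameter. Their constant is the point $m=e/(e-1)$ of (1). Their sellers have fixed capacities, and there is no requirement on how many are hired. Here every round needs $K$ arms, the capacity is a horizon that depends on the bids, and arms need not be small. To our knowledge, no constant competitive ratio was previously known for this problem.

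## III. Model & Problem

### A. Model

The set of arms is $\mathcal N=\{1,\dots,N\}$, and $\mathcal N_{-i}=\mathcal N\setminus\{i\}$. Pulls of arm $i$ give independent, identically distributed rewards in $[0,1]$ with unknown mean $r_i$. Each pull costs the arm $c_i\in[c_{min},c_{max}]$, where $c_{min}>0$. As in [1], each arm submits one bid $b_i$ from this interval at the start.

Every round uses exactly $K$ distinct arms, and total payments may not exceed $B$. For a vector $v$ and a set $S$, we write $v(S)=\sum_{i\in S}v_i$.

### B. Problem Formulation

***Definition 1 (Truthfulness):*** For all bids of the others and every realization of the rewards, bidding $c_i$ maximizes arm $i$'s total payment minus its total cost over the whole horizon.

***Definition 2 (Individual Rationality):*** A truthful arm receives at least its cost for every pull.

***Definition 3 (Benchmark):*** For $M\le N-2$, let
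$$\mathrm{OPT}_M=B\min_{|Q|=2}\ \max_{T\subseteq\mathcal N\setminus Q,\ |T|=M}\frac{r(T)}{c(T)}.$$

Up to one round, this is the best reward of an informed player who hires $M$ arms per round at cost and cannot use $Q$. It is nonincreasing in $M$, since dropping the member with the lowest $r_i/c_i$ cannot lower a team's ratio. If rewards and costs lie in fixed positive intervals, the deletions change it by only a factor $1-O(1/M)$. Section V-E shows that neither the larger team nor deletion can be dispensed with.

***Definition 4 (Regret and Competitive Ratio):*** The $\rho$-regret is $\rho\,\mathrm{OPT}_M$ minus the expected reward under truthful bids. A mechanism is $\rho$-competitive if its $\rho$-regret is at most $o(B)$ on every instance.

The goal is to maximize $\rho$, uniformly over the rewards, the costs and the cost range. For the mechanism we assume $K+2\le M\le N-2$.

## IV. Algorithm Design

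### A. Basic Idea

Paying in proportion to reward can be very wasteful. Let $K\ge3$ and $c_{max}>1$. Take three arms with reward and cost $1$, and $M$ arms with cost $1/M$ and reward $1/(Mc_{max})$. With known rewards, the auction of [1] pays each winner $r_ic_{max}$, so it earns at most $B/c_{max}$. Yet $\mathrm{OPT}_M\ge B/2$. The weak arms are needed only to fill the team, and a small fixed fee would attract them.

We therefore use scoring auctions. Let $w_i>0$ be a reward estimate. At *rate* $g\ge0$, arm $i$ has score
$$\sigma_i=b_i-gw_i.$$
Rank the arms of a set $V$ by increasing score, breaking ties by index. For $0\le k<|V|$, define:

- the winners $S(V,k,g)$, consisting of the first $k$ arms and all arms with negative score;
- the fee $a(V,k,g)$, the maximum of zero and the $(k+1)$-th score.

Fix an integer $1\le J\le M-2$ satisfying
$$K\sum_{k=J}^{M-1}\frac1k\le M-J. \tag{3}$$
Let $\rho$ be as in (2), and put
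$$\gamma_k=1-\frac{J+2}{k+3}\quad(J-1\le k\le M-1),\qquad \gamma=\gamma_{M-2}.$$
Thus $\gamma_{J-1}=0$ and $\rho=\gamma J/(J+1)$. For $\ell=1,2$, define
$$\lambda_\ell=\max_{|Q|=\ell}\ \min_{T\subseteq\mathcal N\setminus Q,\ |T|=M}\frac{b(T)}{w(T)}. \tag{4}$$

The ladder has rates $g_k=\gamma_k\lambda_1/\gamma$. For $J\le k\le M-1$, write $S_k=S(\mathcal N,k,g_k)$ and $a_k=a(\mathcal N,k,g_k)$. Auction $k$ receives weight $1/k$. With an available budget $B'$, the fractional number of pulls $X_i$ is defined by
$$x_i=\sum_{k:\,i\in S_k}\frac1k,\qquad W=\sum_iw_ix_i,\qquad X_i=\frac{\rho B'}{\lambda_2}\cdot\frac{x_i}{W}. \tag{5}$$

The estimated reward is then exactly $\rho B'/\lambda_2$. The work lies in showing that truthful payments for this allocation fit within $B'$.

### B. Detailed Algorithm

Let $n_0$ be a positive multiple of $K$, and set
$$\varepsilon=\sqrt{\frac{\ln(2Nn_0)}{2n_0}},\qquad B'=B-Nc_{max}(n_0+K^2+K).$$
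We assume that $B$ is large enough for $B'>0$.

**Algorithm 1: Ladder**

1. Pull every arm $n_0$ times, in an order independent of the bids. Pay $c_{max}$ per pull.
2. Set $w_i$ to the empirical mean of arm $i$ plus $\varepsilon$, and keep it fixed.
3. Compute $X_i$ by (4) and (5). Set $n_i=K\lceil X_i/K\rceil+K^2$.
4. Compute
$$p_i=b_in_i(b)+\int_{b_i}^{c_{max}}n_i(u,b_{-i})\,du.$$
5. Pull arm $i$ another $n_i$ times, paying $p_i/n_i$ per pull.

Steps 1 and 5 use McNaughton's wrap-around schedule [14]. To place $K\tau$ pulls in $\tau$ rounds, list them arm by arm and assign position $s$ to round $s\bmod\tau$. If no arm has more than $\tau$ pulls, every round contains $K$ distinct arms.

## V. Performance Analysis

### A. Upper Bound on Regret

Lemmas 1–5 hold for every bid vector and every positive vector $w$. Define
$$F(V,k,g)=\min_{S\subseteq V,\ |S|\ge k}\big(b(S)-gw(S)\big).$$

***Lemma 1:*** The scoring auctions have the following properties.

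(a) $S(V,k,g)$ attains $F(V,k,g)$, and $a(V,k,g)=F(V,k+1,g)-F(V,k,g)$. The fee is nonincreasing in $g$. If it is positive, there are exactly $k$ winners.

(b) $w(S(V,k,g))$ is nondecreasing in both $k$ and $g$.

(c) Let $1\le k<M$ and $S=S(\mathcal N,k,g)$. Then $a(\mathcal N,k,g)\le a(\mathcal N_{-i},k,g)$. If $i\notin S$, then $S=S(\mathcal N_{-i},k,g)$. If $i\in S$, then
$$S\setminus\{i\}=S(\mathcal N_{-i},k-1,g),\qquad \sigma_i\le a(\mathcal N,k,g)=a(\mathcal N_{-i},k-1,g).$$

*Proof:* A minimum is obtained by taking all negative scores and then, if necessary, the smallest remaining scores. Every score decreases with $g$. This gives (a).

For (b), the winner sets are nested in $k$. If $S$ and $S'$ are minimizers at rates $g<g'$, adding their optimality inequalities gives $(g'-g)(w(S')-w(S))\ge0$.

For (c), removing an arm cannot lower the $(k+1)$-th score, and removing a loser leaves the winners unchanged. If $i$ is among the first $k$ arms, removing it moves every later arm up one place, which gives the claims. If $i$ wins from a later place, the first $k$ arms and $i$ all have negative scores. Both fees are then zero, and both sets consist of the other arms with negative scores. ∎

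Next we examine the effect of one bid. At the current bid vector, define
$$\beta=\lambda_2/\gamma,\qquad t_{ik}=\gamma_k\beta w_i+a_k,\qquad W_{-i}=W-w_ix_i.$$
Since $|S_{M-1}|\ge2$, we have $W_{-i}>0$. An argument $u$ indicates that $b_i$ has been replaced by $u$.

***Lemma 2:*** The functions $\mathbb 1\{i\in S_k(u)\}$ and $X_i(u)$ are nonincreasing, while $W_{-i}(u)$ and $\lambda_2(u)$ are nondecreasing. If $u\ge b_i$ and $i\in S_k(u)$, then $u\le t_{ik}$.

*Proof:* Each ratio $b(T)/w(T)$ is nondecreasing in $u$, and becomes nonincreasing after division by $u$. Minima and maxima preserve both properties. Hence they hold for $\lambda_1(u)$, $\lambda_2(u)$ and $g_k(u)$.

In auction $k$, for $j\ne i$,
$$\sigma_i-\sigma_j=u-b_j-g_k(u)(w_i-w_j).$$
If $w_i\le w_j$, this is strictly increasing in $u$. If $w_i>w_j$, it is strictly increasing after division by $u$. In both cases, if $i$ precedes $j$ at some bid, it does so at every lower bid. Also $\sigma_i/u=1-w_ig_k(u)/u$ is nondecreasing, so a negative score stays negative at lower bids. Thus winning is monotone, and $x_i(u)$ is nonincreasing.

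By Lemma 1(c), the other winners form the set
$$S\big(\mathcal N_{-i},\ k-\mathbb 1\{i\in S_k(u)\},\ g_k(u)\big).$$
Its size parameter and its rate are nondecreasing in $u$. By Lemma 1(b), so is $W_{-i}(u)$. Therefore
$$X_i(u)=\frac{\rho B'}{\lambda_2(u)}\cdot\frac{x_i(u)}{W_{-i}(u)+w_ix_i(u)} \tag{6}$$
is nonincreasing.

Any single deletion can be extended to a pair containing $i$, after which $u$ is irrelevant. Hence $\lambda_1(u)\le\lambda_2$ and $g_k(u)\le\gamma_k\beta$ for all $u$. If $i$ wins auction $k$ at $u\ge b_i$, it also wins at $b_i$. Lemma 1 then gives
$$u-g_k(u)w_i\le a(\mathcal N_{-i},k-1,g_k(u))\le a(\mathcal N_{-i},k-1,g_k)=a_k.$$
Thus $u\le t_{ik}$. ∎

Define the total fee $A$ and the margin $D_i$ on arm $i$ by
$$A=\sum_{k=J}^{M-1}a_k,\qquad D_i=\beta w_i\sum_{k:\,i\in S_k}\frac{1-\gamma_k}{k}.$$
The margin is the amount saved by paying rate $\gamma_k\beta$ in place of $\beta$. The next lemma is the key inequality.

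***Lemma 3:*** For every arm $j$, we have $A\le\sum_{i\ne j}D_i$.

*Proof:* Write $F_k(g)=F(\mathcal N_{-j},k,g)$. By Lemma 1(a) and (c),
$$a_k\le F_{k+1}(g_k)-F_k(g_k)\qquad(J\le k\le M-2).$$
Since fees are nonincreasing in the rate, we also have
$$a_{M-1}\le F_M(g_{M-2})-F_{M-1}(g_{M-2}).$$
Adding these inequalities and regrouping gives
$$A\le F_M(g_{M-2})-F_J(g_{J-1})+\sum_{k=J}^{M-2}\big(F_k(g_{k-1})-F_k(g_k)\big). \tag{7}$$

By (4), some $M$-set $T\subseteq\mathcal N_{-j}$ satisfies $b(T)\le\lambda_1w(T)$. As $g_{M-2}=\lambda_1$, this gives $F_M(g_{M-2})\le0$. As $g_{J-1}=0$, we have $F_J(g_{J-1})\ge0$.

To bound a summand, evaluate the minimizer for $g_k$ at the rate $g_{k-1}$:
$$F_k(g_{k-1})-F_k(g_k)\le(g_k-g_{k-1})\,w\big(S(\mathcal N_{-j},k,g_k)\big).$$
By Lemma 1(b) and (c),
$$w\big(S(\mathcal N_{-j},k,g_k)\big)\le w\big(S(\mathcal N_{-j},k,g_{k+1})\big)\le w(S_{k+1}\setminus\{j\}).$$
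Finally, $\lambda_1\le\lambda_2$ gives
$$g_k-g_{k-1}\le\frac{\beta(J+2)}{(k+2)(k+3)}\le\frac{\beta(J+2)}{(k+1)(k+4)}=\beta\,\frac{1-\gamma_{k+1}}{k+1}.$$
Substituting into (7), we obtain
$$A\le\beta\sum_{k=J+1}^{M-1}\frac{1-\gamma_k}{k}\,w(S_k\setminus\{j\})\le\sum_{i\ne j}D_i.\qquad∎$$

***Lemma 4:*** Let $P_i=b_iX_i+\int_{b_i}^{c_{max}}X_i(u)\,du$. Then $\sum_iP_i\le B'$.

*Proof:* Put $\theta=\rho B'/(\lambda_2W)$. Let $s_i=w_ix_i/W$ be arm $i$'s share of the estimated reward, so that $s_i<1$ and $\sum_is_i=1$. Define
$$y_i(u)=\sum_{k:\,i\in S_k}\frac{\mathbb 1\{u\le t_{ik}\}}{k},\qquad h_i(z)=\frac{Wz}{W_{-i}+w_iz}.$$
The function $h_i$ satisfies $h_i(0)=0$ and $h_i(x_i)=x_i$. On $[0,x_i]$,
$$1-s_i\le h_i'(z)=\frac{WW_{-i}}{(W_{-i}+w_iz)^2}\le\frac1{1-s_i}. \tag{8}$$

For $u\ge b_i$, Lemma 2 and (6) give $X_i(u)\le\theta h_i(y_i(u))$. For $u\le b_i$, we have $y_i(u)=x_i$, because $t_{ik}\ge b_i$ whenever $i\in S_k$. Hence
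$$P_i\le\theta\int_0^\infty h_i(y_i(u))\,du.$$

Order the auctions won by $i$ by decreasing $t_{ik}$. In this order, divide $[0,x_i]$ into intervals of lengths $1/k$, and let $\omega_{ik}$ be the increment of $h_i$ over the interval for $k$. The last integral equals $\sum_k\omega_{ik}t_{ik}$. Moreover, by (8),
$$\sum_k\omega_{ik}=x_i,\qquad\frac{1-s_i}{k}\le\omega_{ik}\le\frac1{k(1-s_i)}.$$

Write $t_{ik}=\beta w_i-(1-\gamma_k)\beta w_i+a_k$, and put $A_i=\sum_{k:\,i\in S_k}a_k/k$. Then
$$\frac1\theta\sum_iP_i\le\beta W-\sum_i(1-s_i)D_i+\sum_i\frac{A_i}{1-s_i}. \tag{9}$$

Averaging Lemma 3 with weights $s_j$ yields
$$\sum_i(1-s_i)D_i=\sum_js_j\sum_{i\ne j}D_i\ge A. \tag{10}$$

An auction $k$ with positive fee has exactly $k$ winners, so $\sum_iA_i=A$. A second use of Lemma 3, together with $D_j\le\beta w_jx_j$, gives
$$A_i\le\frac AJ\le\frac1J\sum_{j\ne i}D_j\le\frac{\beta W(1-s_i)}{J}.$$
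Consequently,
$$\sum_i\frac{A_i}{1-s_i}=A+\sum_i\frac{s_iA_i}{1-s_i}\le A+\frac{\beta W}{J}. \tag{11}$$

Combining (9)–(11), we conclude that
$$\sum_iP_i\le\theta\beta W\,\frac{J+1}{J}=\frac{\rho B'}{\gamma}\cdot\frac{J+1}{J}=B'.\qquad∎$$

***Lemma 5:*** Ladder pays at most $B$ and pulls exactly $K$ distinct arms in every round.

*Proof:* At every bid vector, $n_i\le X_i+K^2+K$. Thus $p_i\le P_i+(K^2+K)c_{max}$, and the budget bound follows from Lemma 4.

Step 1 has $Nn_0/K\ge n_0$ rounds, so its schedule is valid. For Step 5, condition (3) gives
$$\sum_jx_j=\sum_k\frac{|S_k|}{k}\ge M-J\ge Kx_i.$$
The number of rounds $\tau=\sum_jn_j/K$ is an integer. Since $N\ge K+1$,
$$\tau\ge\frac1K\sum_jX_j+NK\ge X_i+K^2+K\ge n_i.$$
So this schedule is also valid. ∎

***Theorem 1:*** With $\rho$ given by (2), the $\rho$-regret of Ladder is at most
$$\frac{Nc_{max}(n_0+K^2+K)+(2\varepsilon+1/n_0)B}{c_{min}}. \tag{12}$$
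For $n_0=K\lceil(B/N)^{2/3}(\ln B)^{1/3}/K\rceil$ and a fixed cost range, this is
$$O\big((N\ln B)^{1/3}B^{2/3}+NK^2\big).$$
For fixed $m>1$ and $M=\lfloor mK\rfloor$, one can choose $J$ so that $\rho\ge\eta(m)-O(1/K)$. The constant in this last bound depends only on $m$.

*Proof:* By Hoeffding's inequality and a union bound, with probability at least $1-1/n_0$ we have $r_i\le w_i\le r_i+2\varepsilon$ for all $i$. On this event, truthful bids give $B/\lambda_2\ge\mathrm{OPT}_M$. Lemma 4 gives $\sum_iX_i\le B/c_{min}$. The conditional expected reward of Step 5 is therefore at least
$$\sum_ir_iX_i\ge\frac{\rho B'}{\lambda_2}-\frac{2\varepsilon B}{c_{min}}\ge\rho\,\frac{B'}{B}\,\mathrm{OPT}_M-\frac{2\varepsilon B}{c_{min}}.$$
On the complementary event, the regret is at most $\mathrm{OPT}_M$. Since $\mathrm{OPT}_M\le B/c_{min}$, bound (12) follows. Substituting $n_0$ and using $Nn_0\le B/c_{max}$ gives the stated order.

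For the last claim, take $K$ large and put
$$\eta'=\eta\Big(\frac{M-1}{K}\Big),\qquad J=1+\lceil(1-\eta')(M-1)\rceil.$$
The logarithmic mean $(v-u)/\ln(v/u)$ increases with $u$. Using this and (1),
$$\frac{M-J}{\sum_{k=J}^{M-1}1/k}\ge\frac{M-J}{\ln\frac{M-1}{J-1}}\ge\frac{\eta'(M-1)}{-\ln(1-\eta')}=K.$$
Thus (3) holds. The inverse of $\eta(\cdot)$ is $z\mapsto-\ln(1-z)/z$, whose derivative is at least $1/2$. Hence $\eta'=\eta(m)-O(1/K)$ and $J=(1-\eta(m))M+O(1)$. In particular, $J\le M-2$ and $J=\Theta(K)$. Substitution into (2) completes the proof. ∎

### B. Truthfulness

***Theorem 2:*** Ladder is truthful over the whole horizon, for every realization of the rewards.

*Proof:* The estimates and the payoff from Step 1 do not depend on the bids. By Lemma 2, $n_i(u)$ is nonincreasing. Bidding $v$ gives arm $i$ the further payoff
$$(v-c_i)n_i(v)+\int_v^{c_{max}}n_i(u)\,du.$$
The truthful payoff exceeds this by $\int_{c_i}^v(n_i(u)-n_i(v))\,du$. This integral is nonnegative whether $v>c_i$ or $v<c_i$. ∎

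### C. Individual Rationality

***Theorem 3:*** Every pull of arm $i$ is paid an amount in $[b_i,c_{max}]$. In particular, Ladder is individually rational.

*Proof:* Step 1 pays $c_{max}$. For $u\ge b_i$ we have $0\le n_i(u)\le n_i$, so $b_in_i\le p_i\le c_{max}n_i$. ∎

### D. Computational Efficiency

As in [1], we allow running time polynomial in the number of pulls, which is at most $B/c_{min}$.

***Theorem 4:*** For rational inputs and estimates, Ladder runs in time polynomial in their bit length and $B/c_{min}$.

*Proof:* Fix $Q$ in (4). When $g$ equals the minimum ratio, the $M$ lowest scores outside $Q$ form a minimizing team. The ranking changes at only $O(N^2)$ rates, so there are $O(N^2)$ candidate teams. Hence $\lambda_1$, $\lambda_2$ and $n_i$ can be evaluated in polynomial time.

The monotone step function $n_i(u)$ has at most $B/c_{min}$ jumps. A jump can occur only where a team attaining $\lambda_1$ or $\lambda_2$ changes, two scores cross, a score crosses zero, or $X_i(u)$ crosses a multiple of $K$. For fixed teams and winner sets, each condition is a linear equation in $u$ with coefficients of polynomial bit length. Each jump is therefore a rational of polynomial bit length, and can be found exactly by bisection followed by continued-fraction rounding. The integral in Step 4 is then a finite sum. ∎

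### E. Tightness

We use the following consequence of the payment characterization in [15], [16]. Suppose a mechanism is truthful and individually rational in expectation. Fix the other bids, and let $n(u)$ and $p(u)$ be an arm's expected total pulls and payment at bid $u$. Then
$$p(u)\ge u\,n(u)+\int_u^{c_{max}}n(v)\,dv. \tag{13}$$

***Theorem 5:*** Fix $m>1$, and let $M=\lfloor mK\rfloor$ and $N\ge M+2$. Suppose all rewards are known to equal $1$ and the cost range is $[1/K,2]$. If a randomized mechanism is truthful, individually rational and budget-feasible in expectation, and is $\rho$-competitive, then
$$\rho\le\eta(m)+O(1/K).$$

*Proof:* Write $\eta=\eta(m)$ and $q=1-\eta$, so that $\ln q=-m\eta$. Give the first $M+2$ arms costs $c_i=1/K+z_i$, where the $z_i$ are independent with distribution function
$$G(z)=\frac{q}{1-z},\qquad0\le z\le\eta.$$
This distribution has an atom of mass $q$ at zero, and
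$$\mathbb E z_i=\int_0^\eta(1-G(z))\,dz=\eta(1-mq).$$
The mean is positive, so $mq<1$. Give any remaining arms cost $2$.

Call an arm *cheap* if its cost is $1/K$. Let $\bar n_i$ and $\bar p_i$ denote expected pulls and payments given the costs. On $(0,\eta)$ we have $zG'(z)+G(z)=G'(z)$. Integrating (13) and exchanging the order of integration therefore gives
$$\mathbb E\bar p_i\ge\mathbb E\big[\bar n_i\,\mathbb 1\{i\text{ is not cheap}\}\big].$$
For arms of cost $2$, the same inequality follows from individual rationality.

Let $L=\sum_i\bar n_i$, which is also the expected reward. Let $Z$ be the number of cheap arms, and put $Y=\max\{0,1-Z/K\}$. Every round contains $K$ distinct arms, so $\bar n_i\le L/K$. The arms that are not cheap thus receive at least $YL$ pulls, and
$$B\ge\mathbb E[YL].$$

Put $C=\frac1M\sum_{i\le M+2}c_i$. At least $M$ of these arms survive any two deletions, so $\mathrm{OPT}_M\ge B/C$. Letting $B\to\infty$ and applying Fatou's lemma gives $1\ge\rho\,\mathbb E[Y/C]$. By Cauchy–Schwarz, $(\mathbb EY)^2\le\mathbb E[Y/C]\,\mathbb E[YC]$. Hence
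$$\rho\le\frac{\mathbb EC}{\mathbb EY}+\frac{\mathrm{Cov}(Y,C)}{(\mathbb EY)^2}.$$

We have $\mathbb EY\ge1-mq-2/K$ and $\mathbb EC=\eta(1-mq)+O(1/K)$. Since $Y$ is a $1$-Lipschitz function of $Z/K$,
$$\mathrm{Var}\,Y\le\frac{M+2}{4K^2},\qquad\mathrm{Var}\,C\le\frac{M+2}{4M^2}.$$
The covariance is therefore $O(1/K)$, and the theorem follows. ∎

Theorems 1 and 5 show that the optimal ratio is $\eta(m)\pm O(1/K)$. We can now also justify the two features of the benchmark.

*A larger team is necessary.* We have $\mathrm{OPT}_K\ge\mathrm{OPT}_M$, and $\eta(m)\to0$ as $m\downarrow1$. By Theorem 5, no positive constant ratio holds for all $K$ and $N$ against an informed player who hires $K$ arms.

*Some deletion is necessary.* Let one arm have reward $1$ and cost $u$, and let all others have reward $0$ and cost $c_{min}$. Without deletions, the benchmark is at least $B/(Mu)$. Applying (13) at $c_{min}$ and Fatou's lemma gives $\rho\ln(c_{max}/c_{min})\le M$. So no positive ratio holds for all cost ranges.

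## VI. Numerical Illustration

Table I evaluates the proved guarantee (2). No simulations are involved. The case $K=20$ is the default team size in [1].

**TABLE I.** Guaranteed ratio $\rho$, rounded down, with $J$ in parentheses.

| $M/K$ | $K=20$ | $K=100$ | $K=1000$ | Optimal limit $\eta$ |
|---|---|---|---|---|
| 1.5 | 0.451 (14) | 0.554 (64) | 0.580 (627) | 0.582 |
| 2 | 0.658 (9) | 0.762 (42) | 0.793 (408) | 0.796 |
| 3 | 0.745 (7) | 0.883 (19) | 0.934 (180) | 0.940 |

These are worst-case guarantees. On particular instances, such as a market of identical arms, the reward-per-bid auction earns more than Ladder.

## VII. Conclusion

We determined the price of truthfulness when a budgeted player must hire exactly $K$ strategic arms per round. Against an informed player who hires $mK$ arms and loses two, the optimal ratio is the positive root of $\eta=1-e^{-m\eta}$, up to $O(1/K)$. A deterministic ladder of scoring auctions attains it with a hard budget, unknown rewards and truthfulness over the whole horizon.

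Three questions remain open: whether one deletion suffices for the same constant, whether one mechanism can be optimal for all $M$ at once, and whether the $B^{2/3}$ learning term can be reduced.

## References

[1] G. Gao, H. Huang, M. Xiao, J. Wu, Y.-E. Sun, and S. Zhang, "Auction-based combinatorial multi-armed bandit mechanisms with strategic arms," in *IEEE INFOCOM*, 2021.

[2] M. Babaioff, Y. Sharma, and A. Slivkins, "Characterizing truthful multi-armed bandit mechanisms," *SIAM Journal on Computing*, vol. 43, no. 1, 2014.

[3] N. R. Devanur and S. M. Kakade, "The price of truthfulness for pay-per-click auctions," in *ACM EC*, 2009.

[4] M. Babaioff, R. D. Kleinberg, and A. Slivkins, "Truthful mechanisms with implicit payment computation," *Journal of the ACM*, vol. 62, no. 2, 2015.

[5] Z. Feng, C. Liaw, and Z. Zhou, "Improved online learning algorithms for CTR prediction in ad auctions," in *ICML*, 2023.

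[6] Y. Chen, S. Feng, and S. Zhao, "Contextual procurement auctions with bandit learning," arXiv:2607.05813, 2026.

[7] A. Biswas, S. Jain, D. Mandal, and Y. Narahari, "A truthful budget feasible multi-armed bandit mechanism for crowdsourcing time critical tasks," in *AAMAS*, 2015.

[8] Y. Singer, "Budget feasible mechanisms," in *IEEE FOCS*, 2010.

[9] A. R. Karlin, D. Kempe, and T. Tamir, "Beyond VCG: Frugality of truthful mechanisms," in *IEEE FOCS*, 2005.

[10] R. Neogi, K. Pashkovich, and C. Swamy, "Multidimensional budget-feasible mechanism design," arXiv:2508.09367, 2025.

[11] J. Bulow and P. Klemperer, "Auctions versus negotiations," *American Economic Review*, vol. 86, no. 1, 1996.

[12] N. Anari, G. Goel, and A. Nikzad, "Mechanism design for crowdsourcing: An optimal 1−1/e competitive budget-feasible mechanism for large markets," in *IEEE FOCS*, 2014.

[13] A. Rubinstein and J. Zhao, "Beyond worst-case budget-feasible mechanism design," in *ITCS*, 2023.

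[14] R. McNaughton, "Scheduling with deadlines and loss functions," *Management Science*, vol. 6, no. 1, 1959.

[15] R. B. Myerson, "Optimal auction design," *Mathematics of Operations Research*, vol. 6, no. 1, 1981.

[16] A. Archer and É. Tardos, "Truthful mechanisms for one-parameter agents," in *IEEE FOCS*, 2001.
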